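# Constrained school choice with a common ranking: robust multiplicity of equilibria and a sampling lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a clearinghouse limits the number of applications, students must choose their lists strategically. Gimbert, Mathieu and Mauras compute symmetric equilibria of this Bayesian game, when schools share one ranking, by sampling finitely many types and solving the game from the best type down. They ask whether uniqueness of the equilibrium carries over from finite to continuous types. We show that it does not. With three students, three schools and two applications, we give an open set of markets, in a finite-dimensional family, that have a continuum of equilibria and on which their algorithm almost surely fails to converge. Yet in almost all of these markets, every sampled game has a unique equilibrium outcome. If values are smoothed by independent noise of density at most $\phi$, equilibrium admission chances become unique. Estimating them within a small constant, in markets of the same size, then takes $e^{\Theta(\phi)}$ samples in the worst case, and the lower bound holds for every algorithm. Finally, with one application, positive values, no ties in scores and strong $\alpha$-reducibility, equilibrium payoffs are unique.

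## 1 Introduction

Many clearinghouses run the deferred acceptance procedure [GS62] on short preference lists. A student then has to weigh the value of a school against her chance of being admitted, and this chance depends on the lists of the others. To advise her, one would like the resulting game to have a single equilibrium, which can be estimated from data on past applicants.

The most favorable case seems to be the one where all schools rank students in the same way, since a student is then affected only by those above her. Gimbert, Mathieu and Mauras [GMM21] use this to solve the game with finitely many types, by eliminating dominated strategies from the top down. For a continuous distribution they run this algorithm on $k$ sampled types, and prove that its limit points are equilibria.

Their theorem gives neither convergence of the whole sequence nor a rate, and they leave two related questions open. If the finite games have a unique equilibrium, is the same true with continuous types? And can uniqueness be derived from the differential equation that the algorithm discretizes?

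In this paper, we show that both answers are negative in general, and we give conditions under which they are positive. Section 2 recalls the model; all equilibria are symmetric. Section 3 describes a market with three students, three schools and two applications, in which two groups of students reinforce each other's choices. In Section 4 we turn it into an open set of markets, in a finite-dimensional family, with a continuum of equilibria (Theorem 4.1). Almost surely the algorithm does not converge, although for almost all parameters every sampled game has a unique outcome.

In Section 5 we keep the common ranking and assume that values are $\phi$-smooth. Admission chances are then unique, and for a fixed market size the algorithm finds them within $\varepsilon$ from $\varepsilon^{-O(\phi)}$ samples (Theorem 5.2). The exponential dependence on $\phi$ is optimal: for a small constant $\varepsilon$, every estimator needs $e^{\Omega(\phi)}$ samples (Theorem 5.3). In Section 6 we consider the other algorithm of [GMM21], for one application and strongly $\alpha$-reducible preferences. There, payoffs are unique whenever values are positive and scores have no ties (Theorem 6.1).

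**Related work.** Haeringer and Klijn [HK09] study the game under complete information. Under incomplete information, [GMM21] give examples with several equilibria, which rely on multiple stable matchings or on exactly identical schools. Fernandez, Rudov and Yariv [FRY22] obtain unstable equilibrium outcomes in markets with a unique stable matching, through strategic behavior of the receiving side. Sandholtz and Tai [ST26] observe that stable matchings of a continuum market need not be limits along a given sequence of finite markets.

On the positive side, Azevedo and Leshno [AL16] prove that the stable matching is generically unique when there is a continuum of students. The closest result to Theorem 6.1 is due to Naghizadeh and Wang [NW26]. With one application and a common lottery revealed by blocks, they show that equilibria which agree on singleton blocks have the same match rate and welfare.

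Our proofs borrow from dynamical systems. The algorithm resembles fictitious play, which can cycle [Sha64], and which follows a smooth differential equation when payoffs are perturbed [BH99]. Our example is a relay system, for which uniqueness is tied to the signs of principal minors [LSC99]. We stabilize it by the hierarchical scaling of Fisher and Fuller [FF58], also used in sliding mode control [Utk77]. Selection among solutions by small noise goes back to Bafico and Baldi [BB82].

**Takeaway message.** A common ranking removes every cycle of influence between types, but it does not make the equilibrium predictable. Groups whose ranks are interleaved can still play a coordination game, and a bounded number of sampled types can decide its result.

## 2 The model

We use the model of [GMM21]. There are $n$ students and $m$ schools, and school $j$ has capacity $c_j\ge1$. Types are drawn independently from an atomless distribution $\mu$. Type $t$ has a bounded value $v_j(t)\ge 0$ and a score $s_j(t)$ at school $j$, and every level set of $s_j$ has measure zero. Each student lists at most $\ell\le m$ schools, student-proposing deferred acceptance is run, and unmatched students get $0$. An *equilibrium* is a strategy, used by all students, under which almost every type plays best responses.

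Until Section 6, schools have a **common ranking**. A type is then a pair $(\tau,v)$, where the *rank* $\tau$ is uniform on $[0,1]$, with $0$ the best, and $v$ is the vector of values. Students are served by increasing rank, and each gets the first school on her list that has a free seat.

Let $\lambda_\alpha(\tau)\in[0,1]^m$ be the vector of assignment probabilities of a student of rank $\tau$ who reports the list $\alpha$. Her payoff is $\langle v,\lambda_\alpha(\tau)\rangle$. We call $\lambda$ the *chances* of the strategy, and compare chances in the supremum norm over ranks, lists and schools.

Let $t_1,t_2,\dots$ be independent samples from $\mu$. In the *sampled game* of size $k\ge n$, students draw their types uniformly without replacement from $t_1,\dots,t_k$. *The algorithm* [GMM21, Algorithm 5.3] goes through these types by increasing rank, and gives each one a best response to the previous ones. We break ties by a fixed order on lists. The output $\tilde p_k$ is the uniform distribution over the $k$ resulting pairs (type, list).

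**Theorem 2.1** ([GMM21, Theorems 4.1 and 6.1–6.3]). *An equilibrium exists. Almost surely, every subsequence of $(\tilde p_k)$ has a weakly convergent subsequence, and each such limit is the joint law of type and list in an equilibrium.*

A list may contain entries that are never used, such as the second entry of the best type. Uniqueness must therefore be understood up to such entries. Call a list *sorted* if its schools appear by decreasing value.

**Lemma 2.2.** *Consider a student with positive and distinct values, who faces a random set of free schools.*

1. *Every best response has, almost surely, the same outcome as some sorted list of length $\ell$.*
2. *Two sorted lists $\alpha,\beta$ have different outcomes with probability at most $\|\lambda_\alpha-\lambda_\beta\|_1$.*

*Proof.* Completing and sorting a list strictly increases the value of the outcome whenever it changes the outcome. This proves the first claim. If two sorted lists have different outcomes, the better outcome $j$ is a free school, so it is absent from the other list. When $j$ is on exactly one of the lists, that list obtains it with probability $|\lambda_\alpha(j)-\lambda_\beta(j)|$. Summing over $j$ proves the second claim. ∎

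Thus, when values are positive and distinct, we may assume that lists are sorted and have length $\ell$.

**Theorem 2.3.** *If the values of each sampled type are linearly independent over $\mathbb Q$, then all equilibria of the sampled game give the same matching in every draw.*

*Proof.* Such values are positive and distinct. Suppose by induction that the outcomes of all types above $t$ are determined by the draw. The vectors $\lambda_\alpha$ of type $t$ are then rational. Two sorted best responses satisfy $\langle v,\lambda_\alpha-\lambda_\beta\rangle=0$, hence $\lambda_\alpha=\lambda_\beta$. By Lemma 2.2, the outcome of $t$ is also determined by the draw. ∎

## 3 Motivating example

In this section $n=m=3$, $\ell=2$, and every school has one seat.

### 3.1 The differential equation

Fix a strategy using lists of length two, and a student of rank $\tau$. Let $X_a$ be the mass of better types who list school $a$ first. Let $R_a$ be the probability that both other students are better than her and leave only $a$ free. The *state* is $z=(X,R)\in\mathbb R^6$.

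Write $L=1-X_1-X_2-X_3=1-\tau$ and $x_a=2LX_a$. No school is full with probability $L^2$, and only $a$ is full with probability $x_a$. If the list $ab$ omits school $j$, its payoff is
$$U_{ab}(v,z)=v_aF_a+v_bN_{ab},\qquad F_a=L^2+x_b+x_j+R_a,\qquad N_{ab}=x_a+R_b .$$
Here $F_a$ is the probability that $a$ is free, and $N_{ab}$ is the probability that $a$ is full and $b$ is free.

A student who lists $ab$ and is served second leaves $j$ free if the first student took $a$ or $b$. She leaves $b$ free otherwise. Hence, if types of rank $\tau$ report $\alpha$ with probability $y_\alpha(\tau)$, then
$$z'=\sum_\alpha y_\alpha E_\alpha(z),\qquad E_{ab}(z)=e_{X_a}+2(X_a+X_b)\,e_{R_j}+2X_j\,e_{R_b},\tag{1}$$
where the $e$'s are coordinate vectors. In particular, if $y$ is constant on $[0,\tau]$ and $\nu=\tau y$, then
$$X_a=\nu_{ab}+\nu_{aj},\qquad R_j=2X_aX_b+X_a\nu_{ab}+X_b\nu_{ba}.\tag{2}$$

### 3.2 Three undecided tastes

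Let $\eta>0$ be small, and set $\psi=26\eta-\eta^2/2$. Let $z^*$ be the state given by (2) for the masses
$$(\nu_{12},\nu_{13},\nu_{21},\nu_{23},\nu_{31},\nu_{32})=\frac{(28,\ 0,\ 2-\psi,\ \psi,\ 0,\ \eta)}{35+\eta}.$$
It is reached at rank $\tau^*=(30+\eta)/(35+\eta)<7/8$, and it satisfies $R_1=R_2$. As $\eta\to0$,
$$35^2\,(L^2;\ x;\ R)\ \longrightarrow\ (25;\ 280,20,0;\ 0,0,900).$$

A *taste* is a vector of values. For each of the six lists $ab$, the *passive* taste $ab$ gives value $100$ to $a$, value $1$ to $b$, and $0$ to the third school. Its *designated list* is $ab$. We add three *undecided* tastes, with two designated lists each.

| taste $g$ | values $v^g$ | list $g^+$ | list $g^-$ |
|---|---|---|---|
| $H$ | $(v_1^H,\ 5000,\ 1)$ | $21$ | $23$ |
| $A$ | $(1,\ 1,\ 100)$ | $31$ | $32$ |
| $B$ | $(v_1^B,\ 13,\ 4)$ | $13$ | $23$ |

Let $f_g(z)=U_{g^+}(v^g,z)-U_{g^-}(v^g,z)$ and $f=(f_H,f_A,f_B)$. We choose $v_1^H$ and $v_1^B$ so that $f(z^*)=0$. As $\eta\to0$, they tend to $46$ and $65$.

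The effect of the list $\alpha$ on $f$ is $d_\alpha=Df(z^*)E_\alpha(z^*)$. Let $M$ be the $3\times3$ matrix with columns $M_g=(d_{g^-}-d_{g^+})/2$, in the order $H,A,B$. Section 5 also uses the quadratic form
$$\Phi(s,t)=M_{BA}M_{BB}\,s^2-2M_{AB}M_{BA}\,st+M_{AA}M_{AB}\,t^2 .$$

**Lemma 3.1.** *For every small enough $\eta>0$:*

1. *At $z^*$, the best lists of each of the nine tastes are exactly its designated lists.*
2. *The origin is interior to the convex hull of the six vectors $d_\alpha$.*
3. *The entries and the leading principal minors of $M$ are positive.*
4. *$M_{AA}M_{BB}<M_{AB}M_{BA}$, and $\Phi(1,13)>0$.*

*Proof.* At $z^*$ all schools are free with probability $L^2>1/64$, and every $N_{ab}$ is positive. So every taste other than $B$ lists its favorite school first, followed by a school of positive value. Taste $B$ uses one of the sorted lists $12$, $13$, $23$. Multiplied by $35^2$, their payoffs tend to $6565$, $7645$ and $7645$. Together with $f(z^*)=0$, this proves claim 1.

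As $\eta\to0$, the coordinates of $f$ tend to the polynomials
$$45x_2+46R_1-R_3,\qquad R_1-R_2,\qquad 52L^2-9x_1+61x_2+52x_3+65R_1-13R_2 .$$
The next table gives the limits of the derivatives along $E_\alpha(z^*)$, multiplied by $35/2$. For $L^2$ this number is always $-5$.

| $\alpha$ | $x$ | $R$ | $f$ |
|---|---|---|---|
| $12$ | $(-23,-2,0)$ | $(0,0,30)$ | $(-120,\ 0,\ -175)$ |
| $13$ | $(-23,-2,0)$ | $(0,28,2)$ | $(-92,\ -28,\ -539)$ |
| $21$ | $(-28,3,0)$ | $(0,0,30)$ | $(105,\ 0,\ 175)$ |
| $23$ | $(-28,3,0)$ | $(2,0,28)$ | $(199,\ 2,\ 305)$ |
| $31$, $32$ | $(-28,-2,5)$ | $(2,28,0)$ | $(2,\ -26,\ -104)$ |

The five vectors of the last column span $\mathbb R^3$, and their sum with weights $(370,8,45,203,7)$ is zero. So the origin is interior to their convex hull. This property is open, which proves claim 2.

Observe that $E_{32}-E_{31}=2X_3(e_{R_1}-e_{R_2})$. Multiply the columns of $M$ by $35$, $35/\eta$ and $35$, which changes none of the signs in claims 3 and 4. The resulting matrix tends to
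$$\begin{pmatrix}94&46&291\\2&2&30\\130&78&844\end{pmatrix}.$$
Its leading principal minors are $94$, $96$ and $10200$. Finally, $2\cdot844<30\cdot78$, and $\Phi(1,13)$ becomes $65832-60840+10140>0$. ∎

The first inequality of claim 4 is the source of multiplicity. When $B$ moves from $13$ to $23$, school $1$ is more often the last free school, which pushes $A$ towards $31$. This makes school $1$ harder to get, which pushes $B$ towards $23$. The inequality says that these cross effects outweigh the congestion that each taste causes to itself. Taste $H$ will be used to bring the market to the point where both are undecided.

From now on we fix $\eta$, and a positive probability vector $y$ with $\sum_\alpha y_\alpha d_\alpha=0$. For a small vector $q=(q_H,q_A,q_B)\ge0$, the *population* $\mathcal P(q)$ gives share $q_g$ to each undecided taste $g$. It gives the passive taste $\alpha$ the share
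$$y_\alpha-\tfrac12\sum_{g\,:\,\alpha\in\{g^+,g^-\}}q_g\ >\ 0 .$$
Suppose everyone reports a designated list, and taste $g$ reports $g^+$ with probability $(1+u_g)/2$. Then the list $\alpha$ of a random member satisfies
$$\mathbb E[E_\alpha]=\sum_\beta y_\beta E_\beta-\sum_g q_gu_g\frac{E_{g^-}-E_{g^+}}2,\qquad \mathbb E[d_\alpha]=-\sum_g q_gu_gM_g .\tag{3}$$

## 4 Robust multiplicity of equilibria

A *banded market* is given by nine tastes, three cut points that split $[0,1]$ into four *bands*, and a distribution over the tastes for each band. A student draws her rank uniformly, then draws her taste from the distribution of her band. Values, cut points and shares are all free parameters.

**Theorem 4.1.** *Let $n=m=3$ and $\ell=2$, with unit capacities and a common ranking. There is a nonempty open set $\mathcal O$ of banded markets such that:*

1. *For almost every market in $\mathcal O$, every sampled game has a unique equilibrium outcome.*
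2. *For every market in $\mathcal O$, almost surely $(\tilde p_k)$ does not converge. The same holds along any infinite set of sample sizes fixed in advance.*
3. *Every market in $\mathcal O$ has a continuum of equilibria, any two of which give different payoffs to a set of types of positive measure.*

*Proof.* Claim 1 follows from Theorem 2.3, whatever $\mathcal O$ is. For the other claims, the first band brings the state near $z^*$, the second reduces $f$ to $O(1/k)$, and the third amplifies what is left.

**Construction.** By Lemma 3.1(3) and Gaussian elimination, there is a unit lower triangular matrix $\Lambda_0$ such that $\Lambda_0M$ is upper triangular with positive diagonal. Let $\Lambda=\mathrm{diag}(\kappa)\Lambda_0$, with $\kappa_H\gg\kappa_A\gg\kappa_B>0$. If $W=\Lambda Y$, then $Y_g$ equals $W_g/\kappa_g$ plus a fixed combination of the $W_h/\kappa_h$ with $h$ before $g$. So we can choose $\kappa$ and $c>0$ such that
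$$|W_g|\ge\tfrac12\|W\|_\infty\quad\Longrightarrow\quad Y_g\,\mathrm{sign}(W_g)\ge c\,|W_g| .\tag{4}$$

Next, choose small shares $q_H\gg q_A\gg q_B>0$ such that, in each row of the triangular matrix $\Lambda M\,\mathrm{diag}(q)$, the diagonal entry exceeds the sum of the absolute values of the others. By Lemma 3.1(4), we can also choose a small vector $r=(0,r_A,r_B)$ with $r_A,r_B>0$ and
$$M_{BB}/M_{BA}<r_A/r_B<M_{AB}/M_{AA}.\tag{5}$$

The reference market has cut points $\tau^*$, $\tau^*+\varepsilon$ and $\tau^*+2\varepsilon$. The first band contains the passive tastes, with masses $\nu$. The second has population $\mathcal P(q)$, the third has population $\mathcal P(r)$, and the fourth is arbitrary. Let $\mathcal O$ consist of the markets with positive shares, and positive and distinct values, whose parameters differ from the reference by less than $\varepsilon^2$.

Below, $c$ and $C$ denote positive constants which may change from line to line. These constants, and those hidden in $O(\cdot)$, do not depend on $\varepsilon$ or $k$. We take $\varepsilon$ small, fix a market in $\mathcal O$, and then take $k$ large.

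**The algorithm as an Euler scheme.** Sort the sampled types by rank, and let $\alpha_i$ be the list of the $i$-th one, normalized by Lemma 2.2. Define
$$Z_0=0,\qquad Z_{i+1}=Z_i+E_{\alpha_{i+1}}(Z_i)/k .$$
In the state $Z_i$, the number $kX_a$ counts those of the first $i$ types who list $a$ first. The number $k^2R_a/2$ counts the pairs of them that leave only $a$ free. Hence the payoffs of type $i+1$ are those at the state $Z_i$, up to $O(1/k)$.

Let $i_b$ be the number of sampled types in the first $b$ bands. With probability tending to one, each $i_b/k$ is within $2\varepsilon^2$ of the corresponding reference cut point. We condition on such ranks. The tastes remain independent.

**First band.** Here $L\ge1/8$, so a type with the perturbed passive taste $ab$ lists $a$ first. Listing $b$ second earns at least $(1-\varepsilon^2)X_a/4-O(1/k)$, whereas the other school earns at most $\varepsilon^2$. Thus she reports $ab$ once $X_a\ge5\varepsilon^2$. Each such type adds $1/k$ to $X_a$, so there are $O(\varepsilon^2k)$ exceptions.

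Undecided tastes have share $O(\varepsilon^2)$, and changing one list changes $Z_{i_1}$ by $O(1/k)$. By the law of large numbers, $Z_{i_1}=z^*+O(\varepsilon^2)$ with probability tending to one. We condition on this event too.

For $i_1\le i\le i_3$ we now have $Z_i=z^*+O(\varepsilon)$. By Lemma 3.1(1), all types in the second and third bands report designated lists. Let $Y_i=k\hat f(Z_i)$, where $\hat f$ is defined like $f$ from the perturbed values. Then
$$\|Y_{i_1}\|=O(\varepsilon^2k),\qquad Y_{i+1}-Y_i=d_{\alpha_{i+1}}+O(\varepsilon).\tag{6}$$
Moreover, there is a constant $C_0$ such that, if type $i+1$ has taste $g$, she reports $g^+$ when $Y_{i,g}>C_0$ and $g^-$ when $Y_{i,g}<-C_0$.

**Second band.** Let $W_i=\Lambda Y_i$. Its increments are bounded. By (3) and (6), their mean given the past is $-\Lambda M\,\mathrm{diag}(q)\,u+O(\varepsilon)$, where $u\in\{\pm1\}^3$ records what each undecided taste would report.

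Call a coordinate $g$ *large* if $|W_{i,g}|\ge\frac12\|W_i\|_\infty$. Suppose that $\|W_i\|_\infty$ exceeds a large constant. By (4), each large coordinate has $u_g=\mathrm{sign}(W_{i,g})$. By the choice of $q$, it therefore drifts towards $0$ by at least $c$ per step.

Let $V_i=\sum_g\cosh(\theta W_{i,g})$, for a small constant $\theta>0$. We use the inequality
$$\cosh(s+h)\le\cosh s+h\sinh s+h^2\cosh s\qquad(|h|\le1).$$
When $V_i$ exceeds a large constant, it shows that the term of each large coordinate contracts in expectation by a factor $1-c$. The other terms are $O(\sqrt{V_i})$, before and after the step. Hence in all cases
$$\mathbb E[V_{i+1}\mid\text{past}]\le(1-c)V_i+C .$$
Since $V_{i_1}\le 3e^{C\varepsilon^2k}$ and $i_2-i_1\ge\varepsilon k/2$, we get $\mathbb E[V_{i_2}]=O(1)$. So there is a constant $K$ such that $\|Y_{i_2}\|\le K$ with probability at least $1/2$.

**Third band.** By Lemma 3.1(2), some combination $D$ of the $d_\alpha$, with nonnegative integer coefficients independent of $\varepsilon$, satisfies $D_A>0>D_B$. A run of types with the corresponding passive tastes moves $Y$ by $D+O(\varepsilon)$. Given a constant $K'$, a bounded number of such runs leads from $\|Y\|\le K$ to $Y_A\ge C_0+K'$ and $Y_B\le-C_0-K'$. The third band starts with these runs with a probability that is bounded below independently of $k$.

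As long as $Y_A>C_0$ and $Y_B<-C_0$, taste $A$ reports $31$ and taste $B$ reports $23$. The drift of $Y$ is then $-r_AM_A+r_BM_B+O(\varepsilon)$. By (5), both $Y_A$ and $-Y_B$ have drift at least $c$. By Azuma's inequality, the probability of leaving this region before the end of the band is at most
$$2\sum_{s\ge1}\exp\big(-(K'+cs)^2/(Cs)\big),$$
which is below $1/2$ when $K'$ is large.

Let $\mathcal E_k^+$ be the event that in the third band, with at most $\sqrt k$ exceptions, taste $A$ reports $31$ and taste $B$ reports $23$. Define $\mathcal E_k^-$ likewise with $32$ and $13$. We have shown that $\liminf_k\mathbb P(\mathcal E_k^+)>0$. Reversing the signs gives the same for $\mathcal E_k^-$.

**Non-convergence.** Fix an infinite set of sample sizes. Each of $\mathcal E_k^+$ and $\mathcal E_k^-$ occurs infinitely often along this set with positive probability. These events are symmetric in $t_1,\dots,t_k$, so by the Hewitt–Savage law both probabilities equal one.

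By Theorem 2.1 and the Portmanteau theorem, the sequence almost surely has two limit points $\tilde p^+$ and $\tilde p^-$, both equilibria. Almost everywhere in the third band, tastes $(A,B)$ report $(31,23)$ under $\tilde p^+$ and $(32,13)$ under $\tilde p^-$. This proves claim 2.

**A continuum of payoffs.** The argument for the first band also applies to any equilibrium of the continuous game, whose state is therefore $z^*+O(\varepsilon)$ in the third band. In that band, consider the payoff of the passive taste $32$ as a function of the rank. By (1), its slopes under $\tilde p^+$ and $\tilde p^-$ differ by
$$2r_AX_3^*+r_B\big(200(X_1^*-X_2^*)-2(X_1^*+X_3^*)\big)+O(\varepsilon)>0 .$$
So the two payoffs differ at some rank $\tau_0$.

By measurable selection, the state trajectories of equilibria are exactly the solutions of
$$z(0)=0,\qquad z'\in\sum_{\text{tastes }g}\mathrm{share}_g(\tau)\cdot\mathrm{conv}\{E_\alpha(z):\alpha\text{ is a best list of length two for }g\text{ at }z\}.$$
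The right-hand side is measurable in $\tau$ and upper semicontinuous in $z$, with nonempty compact convex values. It can be taken bounded, since solutions stay in $[0,1]^6$. Under these hypotheses the set of solutions is connected for the uniform norm [Dav72].

The payoff of taste $32$ at rank $\tau_0$ is a continuous function of the solution, so it takes a whole interval of values. Payoffs are continuous in the rank and all shares are positive, which proves claim 3. ∎

No smaller market with a common ranking and positive, distinct values has several equilibrium payoffs. If $\ell\ge\min(n,m)$, a student who lists her $\ell$ favorite schools always gets the best free one, so the outcome is unique. The case $\ell=1$ is covered by Theorem 6.1.

## 5 Smooth values and the number of samples

Banded markets have finitely many tastes. We now spread the values out, as in smoothed analysis [BV04].

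**Definition 5.1.** *Let $\phi\ge1$. The distribution $\mu$ is $\phi$-smooth if values lie in $[0,1]$ and, given the rank, the law of $v$ is a mixture of product distributions whose factors have density at most $\phi$.*

By conditioning on all coordinates but one, we get for every vector $w\ne0$ and every interval $J$
$$\mathbb P\big(\langle w,v\rangle\in J\mid\tau\big)\le\phi\,|J|/\|w\|_\infty .\tag{7}$$
The algorithm estimates the chances at rank $\tau$ by those of the $\max(1,\lceil k\tau\rceil)$-th best type in the sampled game.

### 5.1 Uniqueness and convergence

**Theorem 5.2.** *Assume that schools have a common ranking and that $\mu$ is $\phi$-smooth. Then all equilibria have the same chances. Moreover, there is $C=C(n,m)$ such that, for $0<\varepsilon\le1/2$ and $k\ge\varepsilon^{-C\phi}$, the algorithm estimates them within $\varepsilon$ with probability at least $1-\varepsilon$.*

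*Proof.* Constants in this proof depend only on $n$ and $m$. A *configuration* $\omega$ records how many of the other $n-1$ students have so far been assigned to each school or left unmatched. Let $|\omega|$ be their total number. The chances at rank $\tau$ are linear in the law $\pi(\tau)$ of the configuration at that rank.

Let $Q_\alpha$ be the Markov generator that, at rate $n-1-|\omega|$, serves one more student with list $\alpha$. Let $\alpha(v,\pi)$ be the first sorted best response of length $\ell$ to the law $\pi$. Define $\Psi_\tau(\pi)=\mathbb E[\pi Q_{\alpha(v,\pi)}\mid\tau]$.

Fix $\pi$. By (7), for almost every $v$, two sorted lists with equal payoffs have equal vectors $\lambda$. By Lemma 2.2, all best responses then have the same outcome. The students not yet served at rank $\tau$ have independent uniform ranks in $[\tau,1]$. So every equilibrium satisfies, almost everywhere,
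$$\pi'(\tau)=\Psi_\tau(\pi(\tau))/(1-\tau).\tag{8}$$

**The equation is Lipschitz.** Fix two laws $\pi,\bar\pi$ and two lists $\alpha,\beta$ sorted by a common order. Let $w$ and $\bar w$ be the vector $\lambda_\alpha-\lambda_\beta$ under $\pi$ and under $\bar\pi$. By Lemma 2.2,
$$\|\pi Q_\alpha-\pi Q_\beta\|_1\le2nm\|w\|_\infty .$$
If $\alpha(v,\pi)=\alpha$ and $\alpha(v,\bar\pi)=\beta$, then
$$0\le\langle w,v\rangle\le\langle w-\bar w,v\rangle\le\|\pi-\bar\pi\|_1 .$$
When $w\neq0$, this event has probability at most $\phi\|\pi-\bar\pi\|_1/\|w\|_\infty$ by (7). The factor $\|w\|_\infty$ cancels in the product of the two bounds. Summing over pairs of lists, and using $\|(\pi-\bar\pi)Q_\beta\|_1\le2n\|\pi-\bar\pi\|_1$, we get
$$\|\Psi_\tau(\pi)-\Psi_\tau(\bar\pi)\|_1\le C\phi\,\|\pi-\bar\pi\|_1 .$$
By Gronwall's lemma, (8) has a unique solution on $[0,1)$ starting from the empty configuration. By continuity, $\pi(1)$ is determined too.

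**Convergence.** Let $\tau_1<\dots<\tau_k$ be the sampled ranks, and let $\pi^i$ be the law of the configuration faced by the $i$-th type. Drawing without replacement gives $\pi^{i+1}=\pi^i+\pi^iQ_{\alpha_i}/(k-i)$. Given all ranks and the earlier values, $\pi^iQ_{\alpha_i}$ has mean $\Psi_{\tau_i}(\pi^i)$.

Let $\gamma=k^{-1/3}\le\varepsilon/2$. Except with probability $O(ke^{-ck\gamma^2})$, the following hold for all $i\le(1-\varepsilon)k$.

- By the Dvoretzky–Kiefer–Wolfowitz inequality, $|\tau_i-i/k|\le\gamma$.
- By Azuma's inequality,
$$\pi^i=\pi(0)+\sum_{h<i}\frac{\Psi_{\tau_h}(\pi^h)}{k-h}+O(\gamma/\varepsilon).$$
- By Hoeffding's inequality, applied to the integrals of (8) up to the multiples of $\gamma$,
$$\pi(\tau_i)=\pi(0)+\sum_{h<i}\frac{\Psi_{\tau_h}(\pi(\tau_h))}{k(1-\tau_h)}+O(\gamma/\varepsilon).$$

Replacing $k(1-\tau_h)$ by $k-h$ in the last sum costs $O(\gamma/\varepsilon^2)$. Hence $\Delta_i=\|\pi^i-\pi(\tau_i)\|_1$ satisfies
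$$\Delta_i\le\frac{C\gamma}{\varepsilon^2}+C\phi\sum_{h<i}\frac{\Delta_h}{k-h}.$$
Since $\sum_{h<i}1/(k-h)\le\ln(1/\varepsilon)$, the discrete Gronwall lemma gives $\Delta_i\le C\gamma\,\varepsilon^{-2-C\phi}$. This is at most $\varepsilon$ for $k$ as in the statement.

Finally, $\pi$ is $2n$-Lipschitz in $\tau$. The last $\varepsilon k$ types change $\pi^i$ by $O(\varepsilon)$, since one of them is drawn with probability $O(\varepsilon)$. So the error is $O(\varepsilon)$ at all ranks, and we conclude by dividing $\varepsilon$ by a constant. ∎

### 5.2 A matching lower bound

**Theorem 5.3.** *Let $n=m=3$ and $\ell=2$, with unit capacities and a common ranking. There are $c,\varepsilon_0>0$ such that, for every large $\phi$, there exist two $\phi$-smooth distributions at total variation distance at most $e^{-c\phi}$ whose equilibrium chances are more than $2\varepsilon_0$ apart.*

*Consequently, any procedure that estimates the chances within $\varepsilon_0$ from $k$ sampled types, with probability at least $2/3$ for every $\phi$-smooth distribution, needs $k\ge e^{c\phi}/3$.*

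*Proof.* We use the tastes of Section 3. Scaling them into $[0,1]$ only multiplies $\phi$ by a constant. Fix a small $\rho>0$. Until the last step, constants do not depend on $\rho$ or $\phi$.

**Construction.** On the band $I=[\tau^*,\tau^*+\rho]$, let $z^\circ$ be the solution of (1) that starts at $z^*$ and uses the constant vector $y$. For $g\in\{A,B\}$ and $\tau\in I$, obtain $v^g(\tau)$ from $v^g$ by adjusting the value of school $1$, so that $g^+$ and $g^-$ have equal payoffs at $z^\circ(\tau)$. This value has coefficient $N_{31}>0$ or $F_1>0$ in the payoff difference. So $v^g(\tau)$ is smooth in $\tau$, and $v^g(\tau^*)=v^g$. Let $f(\tau,z)\in\mathbb R^2$ be the pair of payoff differences, so that $f(\tau,z^\circ(\tau))=0$.

For $0\le\theta\le\rho$, define $\mu_\theta$ as follows.

- Ranks in $[0,\tau^*]$ have the passive tastes with masses $\nu$, except that a mass $\theta$ is moved from taste $12$ to taste $13$.
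- Ranks in $I$ have the population $\mathcal P(r)$ of Section 4, with values $v^g(\tau)$ for $A$ and $B$.
- Later ranks have the passive taste $12$.
- Each value receives independent uniform noise, in $[0,1/\phi]$ for passive tastes and in $[-1/(2\phi),1/(2\phi)]$ for $A$ and $B$.

The total variation distance between $\mu_0$ and $\mu_\theta$ is at most $\theta$.

Let $z$ be the equilibrium state under $\mu_\theta$. Before rank $\tau^*$, everyone lists her favorite school first, so $X_a\ge c\tau$ for each $a$. Every $N_{ab}$ then lies between $c\tau/4$ and $2\tau$. For large $\phi$, all these types therefore report their designated lists.

On $I$, let $\zeta=z-z^\circ$ and $Y(\tau)=f(\tau,z(\tau))$. By (2),
$$\zeta(\tau^*)=\theta X_1^*(e_{R_2}-e_{R_3}),\qquad Y(\tau^*)=-\theta X_1^*\,(1,13).\tag{9}$$

**Local dynamics.** On $I$ the state is $z^*+O(\rho)$, so everyone reports a designated list. For a student of taste $g$, the advantage of $g^+$ is $Y_g$ plus the inner product of her noise with $\lambda_{g^+}-\lambda_{g^-}$. This vector has norm bounded away from $0$. The inner product is thus symmetric and unimodal, with density $O(\phi)$ and support of length $O(1/\phi)$.

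In the notation of (3), it follows that $u_g$ has the sign of $Y_g$, and that $|u_g|=\Theta(\min(1,\phi|Y_g|))$. Let $\sigma=\min(1,\phi\|Y\|)$. Keeping only rows $A$ and $B$ of $M$, equations (1) and (3) give
$$\|\zeta'\|\le C(\|\zeta\|+\sigma),\qquad Y'=-r_Au_AM_A-r_Bu_BM_B+O(\rho\sigma+\|\zeta\|).\tag{10}$$
For the second estimate, note that $\partial_\tau f+Df\cdot\sum_\alpha y_\alpha E_\alpha$ vanishes at $z^\circ(\tau)$, and so is $O(\|\zeta\|)$ at $z(\tau)$.

If $\theta=0$, then $\zeta(\tau^*)=0$. Since $\|Y\|=O(\|\zeta\|)$, we have $\|\zeta'\|\le C\phi\|\zeta\|$. Hence $\zeta$ and $Y$ vanish on $I$.

**Exponential growth.** Now let $\theta>0$. Expanding $\nabla\Phi(Y)\cdot Y'$ with (10) gives
$$\frac{d}{d\tau}\Phi(Y)=2(M_{AB}M_{BA}-M_{AA}M_{BB})\big(M_{BA}r_Au_AY_A+M_{AB}r_Bu_BY_B\big)+O\big(\|Y\|(\rho\sigma+\|\zeta\|)\big).$$
By Lemma 3.1, this is at least $\|Y\|(c\sigma-C\|\zeta\|)$ when $\rho$ is small. Where $\Phi(Y)>0$, set $W=\sqrt{\Phi(Y)}$, so that $W\le C\|Y\|$. We obtain constants $c',c'',C'>0$ such that
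$$W>0\ \text{ and }\ \|\zeta\|\le c'\sigma\quad\Longrightarrow\quad W'\ge c''\sigma\ \text{ and }\ \|\zeta'\|\le C'\sigma .\tag{11}$$

By (9) and Lemma 3.1(4), $W(\tau^*)=\Theta(\theta)$. Choose a constant $K\ge C'/c''$ with $\|\zeta(\tau^*)\|\le KW(\tau^*)$. As long as $\|\zeta\|\le2KW$, we have $\|\zeta\|\le c'\phi\|Y\|$ for large $\phi$. We also have $\|\zeta\|=O(\rho)\le c'$. So (11) applies: $W$ increases and $\|\zeta'\|\le KW'$, which preserves the stronger bound $\|\zeta\|\le KW$. By continuity, (11) applies throughout $I$. Thus, for a constant $b>0$,
$$W'\ge b\min(1,\phi W)\qquad\text{on }I.$$

Take $\theta=e^{-b\rho\phi/2}$. If $W$ stayed below $1/\phi$ on the first half of $I$, it would grow there to at least $W(\tau^*)e^{b\rho\phi/2}=\Theta(1)$, which is impossible for large $\phi$. So $W'\ge b$ on the second half, and $W(\tau^*+\rho)\ge b\rho/2$.

**Putting the two markets together.** At rank $\tau^*+\rho$, the vector $Y$ is zero under $\mu_0$ and has norm $\Omega(\rho)$ under $\mu_\theta$. In both markets it is the same linear function of the chances, with bounded coefficients. This gives $\varepsilon_0$.

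A successful estimator distinguishes the two markets, so the laws of the $k$ samples must be at distance at least $1/3$. This distance is at most $k\theta$. ∎

Theorem 5.3 is about approaching the exact equilibrium. It makes no claim about finding a strategy from which deviations gain little.

## 6 One application per student

We now allow each school its own scores. Following [GMM21, Definition 5.2], the game is *strongly $\alpha$-reducible* if, for every nonempty set $S$ of types and every $q\in[0,1]^m$, there are $t\in S$ and a school $j$ such that $t$ maximizes $s_j$ over $S$ and $j$ maximizes $q_jv_j(t)$. We need this only for finite $S$. A common ranking is a special case.

**Theorem 6.1.** *Let $\ell=1$. Assume that values are positive, that level sets of scores have measure zero, and that the game is strongly $\alpha$-reducible. Then any two equilibria give the same payoff to almost every type.*

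*Proof.* Consider two equilibria with payoffs $u$ and $\bar u$. We mark by a bar all objects attached to the second. By symmetry, it suffices to rule out that $S=\{t:\bar u(t)>u(t)\}$ has positive measure, so suppose it does.

Let $x_j(s)$ be the mass of applicants to $j$ with score above $s$. This function is continuous and non-increasing. Type $t$ is admitted to $j$ with probability $G_j(x_j(s_j(t)))$, where $G_j(x)=\mathbb P(\mathrm{Bin}(n-1,x)<c_j)$. The function $G_j$ is strictly decreasing if $c_j<n$, and constant otherwise. Almost every type has a positive chance at every school, so she applies somewhere.

Draw $t$ from $\mu$, together with her school in each equilibrium. If she applies to $j$ in the first, her *position* is $P=(j,x_j(s_j(t)))$. The law of $P$ is Lebesgue measure on the occupied positions. For almost every occupied position $(j,x)$, there is a unique score $\sigma_j(x)$ at which $x_j$ equals $x$. Set $\sigma_j(x)=-\infty$ at unoccupied positions, and define
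$$\mathcal B=\{(j,x):c_j<n\text{ and }\sigma_j(x)>\bar\sigma_j(x)\}.$$

**The types in $S$ exchange positions among themselves.** This step adapts the decomposition lemma of matching theory [DG85]. Almost surely, the following two implications hold.

- If $P=(j,x)\in\mathcal B$, then $s_j(t)>\bar\sigma_j(x)$. So $\bar x_j(s_j(t))<x$, and $t\in S$.
- If $t\in S$ and $\bar P=(j,x)$, then $c_j<n$ and $x_j(s_j(t))>x$. So $\sigma_j(x)>s_j(t)=\bar\sigma_j(x)$, and $\bar P\in\mathcal B$.

Therefore
$$\mathrm{Leb}(\mathcal B)=\mathbb P(P\in\mathcal B)\le\mu(S)\le\mathbb P(\bar P\in\mathcal B)\le\mathrm{Leb}(\mathcal B).$$
All these terms are equal. Given $t\in S$, both $P$ and $\bar P$ are thus uniform on $\mathcal B$.

**A finite obstruction.** Draw $P_0$ uniformly from $\mathcal B$. Given $P_i$, draw $(t_i,P_{i+1})$ from the conditional law of $(t,\bar P)$ given $P=P_i$. The sequence $(P_i)$ is stationary, and almost surely every $t_i$ is in $S$.

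By Poincaré recurrence, each set $\{j\}\times(x,1]$ with $x$ rational is almost surely visited infinitely often or never. So the successive positions at the school of $P_0$ cannot be strictly decreasing. Hence there are $a<b$ such that $P_b$ is at the same school as $P_a$, with a second coordinate at least as large.

Let $q_j$ be the largest $G_j(x)$ over the positions $(j,x)$ among $P_a,\dots,P_{b-1}$, or $0$ if there is none. Including $P_b$ would not change $q$. Therefore $\bar u(t_i)\le\max_jq_jv_j(t_i)$ for $a\le i<b$.

Strong $\alpha$-reducibility, applied to $\{t_a,\dots,t_{b-1}\}$ and $q$, gives a pair $(t,j)$. Type $t$ has the highest score at $j$ in this set. So in the first equilibrium, she would be admitted to $j$ with probability at least $q_j$. Thus $u(t)\ge q_jv_j(t)\ge\bar u(t)$, which contradicts $t\in S$. ∎

## 7 Conclusion and open questions

With a common ranking and two applications, the convergence theorem of [GMM21] cannot be strengthened to convergence of the whole sequence, even for generic banded markets. Smooth values restore convergence of the chances, at a worst-case sampling cost exponential in the density bound. Some questions remain.

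- **Identical values.** Our example uses several tastes, whose shares depend on the rank. Is the equilibrium unique when all students share one vector of distinct values?
- **Size of the gap.** Our construction is local, and its payoff gaps are small constants. How far apart can two equilibria be when every sampled game has a unique outcome?
- **Large markets.** Our bounds match for a fixed market size and accuracy. When $\phi$ is fixed, must the number of samples grow exponentially with $n$ or $m$?
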